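# About the Integer Hull of Block-Structured IPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage and multi-stage stochastic integer programs (IPs) with arbitrarily large right-hand sides and variable bounds. Klein gave an explicit bound on their Graver elements that is independent of the number of scenarios. We show that the entire integer hull admits bounds of this kind. It is the intersection of the integer hulls of subsystems of bounded size, the Chvátal rank is bounded, and the hull is the projection of a linear program of linear size.

These results lead to a theorem on all matrices of bounded incidence treedepth. If the inverses of the square submatrices have bounded denominators, then the integer hull is obtained by convexifying the equations modulo one fixed number and imposing them again afterwards. In the presence of slack variables the condition is also necessary. As a consequence, value functions are periodically convex in the whole right-hand side, with a period independent of the dimension.

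We complement this with unconditional lower bounds. The parameter dependence of the formulations must be doubly exponential for two stages and triply exponential for many stages. For 4-block IPs no formulation of fixed-parameter size in the dimension exists, although they are fixed-parameter tractable.

## 1 Introduction

We study IPs
$$\max\{c^Tx \mid Ax=b,\ l\le x\le u,\ x\in\mathbb Z^n\},\tag{1}$$
where $A\in\mathbb Z^{m\times n}$ has entries of absolute value at most $\Delta\geq 1$, and $b$ and $l\le u$ are finite integer vectors. We call $[l,u]$ the *box*. The *integer hull* $P_I$ is the convex hull of the feasible points.

An *extended formulation* is a linear system whose solution set projects onto $P_I$. It turns (1) into a linear program for all objectives at once. Our upper bounds on its size count variables and constraints, and our lower bounds count only inequalities.

### 1.1 Block-Structured Integer Programming

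In a *two-stage stochastic* matrix, deleting a few columns leaves small independent blocks, one for each scenario. In an *n-fold* matrix one deletes a few rows instead, and in a *4-block* matrix one deletes both. We say that the *block size* is $k$ if at most $k$ rows and $k$ columns are deleted and each block has at most $k$ rows and $k$ columns.

Nested versions are described by treedepth. A graph has treedepth at most $d$ if there is a rooted forest on its vertices, with at most $d$ vertices on each root-leaf path, such that every edge joins a vertex to an ancestor. We write $T_v$ for the subtree rooted at $v$. The forest can be chosen such that every $T_v$ induces a connected subgraph. Algorithmic statements assume that it is given. Three graphs are relevant.

- The *primal* graph joins two columns that have nonzero entries in a common row. Bounded primal treedepth corresponds to *multi-stage stochastic* matrices.
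- The *dual* graph is the primal graph of $A^T$. Bounded dual treedepth corresponds to *tree-fold* matrices.
- The *incidence* graph joins row $i$ to column $j$ if $a_{ij}\ne0$. All classes above have bounded incidence treedepth. In particular, primal or dual treedepth $d$ implies incidence treedepth at most $d+1$.

Problem (1) is fixed-parameter tractable in $\Delta$ and the primal or dual treedepth [KLO18]. The same was recently shown for 4-block IPs [JOW26, KLL26]. For constant $\Delta$ and constant incidence treedepth it is NP-hard [EGK+20].

Much less is known about the integer hulls. The formulations for bounded treewidth [KK15] grow with the ranges $u_j-l_j$. Cutting-plane methods for two-stage IPs are known to converge finitely [ZK14]. The general bound on the Chvátal rank [CGST86] and the parametric hull description of Eisenbrand and Rothvoss [ER25] depend on the number of variables.

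### 1.2 Graver Elements and Residue Classes

We write $y\sqsubseteq z$ if $y_jz_j\ge0$ and $|y_j|\le|z_j|$ for all $j$. The *Graver elements* of a matrix are its $\sqsubseteq$-minimal nonzero integer kernel vectors. Every integer kernel vector $z$ is a *conformal sum* of Graver elements, meaning that each summand is $\sqsubseteq z$. We use the following known results.

**Klein's Lemma** [Kle19]**.** *There is a computable function $L(k,F)$ with the following property. Any family of nonempty multisets of vectors from $\{0,\dots,F\}^k$ with equal sums has nonempty submultisets with equal sums and at most $L(k,F)$ elements each.*

**Graver bounds.** *Graver elements have*

- *$\ell_\infty$-norm at most $2^{(2k\Delta)^{O(k^3)}}$ for two-stage matrices of block size $k$* [Kle19]*;*
- *$\ell_\infty$-norm at most $2^{(2\Delta)^{2^{O(d\log d)}}}$ for primal treedepth at most $d$, where $d\ge 2$* [KR21]*;*
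- *$\ell_1$-norm at most $(2k\Delta)^{O(k^2)}$ for n-fold matrices of block size $k$* [EHK18]*;*
- *$\ell_1$-norm at most $(2\Delta+1)^{2^d}$ for dual treedepth at most $d$* [KPW18]*.*

Let the *fractionality* $\kappa(A)$ be the least positive integer such that $\kappa(A)B^{-1}$ is integral for every nonsingular square submatrix $B$ of $A$. Every nonzero entry divides $\kappa(A)$, and so does the fractionality of every submatrix. Transposing, or appending a signed unit row or column, does not change it.

Fractionality is bounded for bounded primal or dual treedepth (see also [BKO19]). To see this, let $B$ have dual treedepth at most $d$. The kernel of $(B\ \ {-e_i})$ is spanned by $(B^{-1}e_i,1)$, and its primitive integer generator is a Graver element. Hence
$$\kappa(A)\ \text{ divides }\ \operatorname{lcm}(1,\dots,\gamma)=2^{O(\gamma)},\tag{2}$$
where $\gamma=(2\Delta+1)^{2^d}$. For n-fold and two-stage matrices we may take $\gamma=(2k\Delta)^{O(k^2)}$.

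Recent algorithms rest on *periodic convexity*: the optimal value of a minimization problem, as a function of $b$, extends to a convex function on each residue class modulo some $M$. The approach originates in [CKL+23, ER25]. Ligthart [Lig26] proved this property for separable convex objectives, with $M$ depending on $m$ and $\Delta$. For bounded primal or dual treedepth he obtained a period independent of $m$ along lines. The 4-block algorithms [JOW26, KLL26] extend this to subspaces, with a period that grows with their dimension. We use their key step.

**Midpoint Lemma** [KLL26, Lemma 1]**.** *Let $F:\mathbb Z^m\to\mathbb R$ satisfy $2F(r)\le F(r-p)+F(r+p)$ for all $r,p$. If $N\ge m$ is an integer, then $z\mapsto F(2Nz)$ extends to a convex function.*

### 1.3 Our Results

For a positive integer $M$ define
$$Q_M=\operatorname{conv}\{x\in\mathbb Z^n\mid Ax\equiv b \ (\mathrm{mod}\ M),\ l\le x\le u\}\ \cap\ \{x\mid Ax=b\}.$$
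Clearly $P_I\subseteq Q_M$. We call $M$ *exact* for $A$ if $P_I=Q_M$ for all $b,l,u$. Multiples of an exact modulus are exact.

Optimizing over $Q_M$ is the Lagrangian dual of a group relaxation, a construction studied by Bell and Shapiro [BS77]. Our main theorem determines when one modulus works for block-structured matrices of every size.

**Theorem 1.** *There are computable functions $M(d,\kappa)$ and $f(d,\kappa)$ such that the following holds for every matrix $A$ of incidence treedepth at most $d$ with $\kappa(A)\le\kappa$.*

1. *The modulus $M(d,\kappa)$ is exact for $A$.*
2. *For all $b,l,u$, an extended formulation of $P_I$ of size $f(d,\kappa)(n+m)$ can be written down with $f(d,\kappa)(n+m)$ arithmetic operations.*

*Conversely, for any $A$, every exact modulus of $(A\ \ I)$ is a multiple of $\kappa(A)$.*

Thus a class of bounded incidence treedepth, with slack columns appended, has a common exact modulus if and only if its fractionality is bounded. The theorem covers multi-stage and tree-fold matrices, and every nesting of the two patterns that keeps the fractionality bounded. It implies periodic convexity in all $m$ coordinates with a period independent of $m$, and an algorithm for a class that contains 4-block IPs (Corollary 6).

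For stochastic IPs we prove more.

**Theorem 2.** *Let $A$ have primal treedepth at most $d$. Let the integer $g\ge1$ bound the $\ell_\infty$-norm of the Graver elements of all its submatrices, and put $h=(2g+1)^{d^2}$.*

1. *$P_I$ is the intersection of the integer hulls of the subsystems with at most $h$ equations. In particular, it is described by inequalities with at most $dh$ variables each.*
2. *The Chvátal rank of the linear relaxation of (1) is bounded in terms of $d$ and $\Delta$ alone.*
3. *The modulus $M=2dh(dh+1)\kappa(A)$ is exact, and $P_I$ has an extended formulation of size $M^{O(d)}(n+m)$.*

By the Graver bounds and (2), this size is at most
$$2^{(2k\Delta)^{O(k^3)}}(n+m)\qquad\text{and}\qquad 2^{(2\Delta)^{2^{O(d\log d)}}}(n+m)$$
for two-stage IPs of block size $k$ and for primal treedepth $d\ge2$, respectively. Section 3 shows that the number of exponentials is optimal in both bounds. It also shows that 4-block IPs can require size $n^{\Omega(k)}$, and that exactness fails if treedepth is replaced by treewidth.

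Both theorems rest on a structural lemma that turns a Graver bound into a statement about valid inequalities. For a set $S$ of rows, let $P_I(S)$ be the integer hull obtained by keeping the box and only the equations in $S$. We call $S$ *critical* for a point $\bar x$ of the box if $S$ is inclusion-minimal with $\bar x\notin P_I(S)$. A set of rows *uses* a column if it has a nonzero entry there.

**Lemma 1.** *Let the integer $g\ge1$ bound the $\ell_\infty$-norm of the Graver elements of all submatrices of $A$. Let $S$ be critical for $\bar x$, and let $C$ be a set of columns. Suppose that $S$ is partitioned into $t$ nonempty parts such that no column outside $C$ is used by two parts. Then $t\le(2g+1)^{|C|}$.*

For example, a two-stage IP with $s$ first-stage variables never needs more than $(2g+1)^s$ scenarios to cut off a point.

## 2 The Integer Hull of Multi-Stage Stochastic IPs

We begin by deriving Theorem 2 from Lemma 1. Two auxiliary statements, Lemmas 2 and 3, are proved afterwards.

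*Proof of Theorem 2.* Let $\bar x\notin P_I$ lie in the box, and let $S$ be critical for it. We show that $|S|\le h$.

Take a forest on the columns that witnesses the primal treedepth. The columns used by a row lie on one root-leaf path. Assign each nonzero row to the deepest of them. Lemma 1 with $C=\emptyset$ shows that either $S$ is a single zero row, or all its rows are assigned within one tree.

Fix a column $v$, and let $C$ consist of $v$ and its ancestors. Partition $S$ as follows:

- each row assigned to $v$ forms a part;
- for each child $w$ of $v$, the rows assigned within $T_w$ form a part;
- all remaining rows form one part.

Different parts share only columns of $C$, so at most $\omega=(2g+1)^d$ parts are nonempty. Induction from the leaves gives $|S|\le\omega^d=h$. The rows of $S$ use at most $dh$ columns, and $P_I(S)$ is the product of a polytope in these columns with a box. This proves part 1.

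For a fixed integer matrix, the Chvátal rank of the polyhedra it defines is bounded independently of the right-hand side [CGST86]. There are only finitely many matrices with at most $h$ rows, $dh$ columns and entries bounded by $\Delta$. So one number of rounds suffices for all subsystems in part 1. The Chvátal closure is monotone under inclusion, and hence that many rounds applied to the full relaxation give a subset of every such $P_I(S)$. As $g$ can be chosen in terms of $d$ and $\Delta$, part 2 follows.

By Lemma 3 with $N=dh$, the modulus $M$ is exact for every subsystem with at most $h$ rows. Dropping rows only enlarges $Q_M$. Therefore
$$Q_M\subseteq\bigcap_{|S|\le h}P_I(S)=P_I.$$
Lemma 2 now gives the formulation in part 3. ∎

#### Computing the Linear Program

Congruences can be checked by a dynamic program with few states. We convert it into a linear program in the manner of Martin, Rardin and Campbell [MRC90].

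**Lemma 2.** *If $A$ has incidence treedepth at most $d$, then $Q_M$ has an extended formulation of size $O(M^{2d}(n+m))$. It can be constructed with $O(dM^{2d}(n+m))$ arithmetic operations.*

*Proof.* We first build the set $\tilde X$ of integer points of the box with $Ax\equiv b \pmod M$ by unions and Cartesian products.

For a node $v$, let $\sigma$ assign a residue to each proper ancestor of $v$. Let $X(v,\sigma)$ consist of the integer vectors on the columns of $T_v$ that respect the bounds and satisfy two conditions modulo $M$:

- each row in $T_v$ holds when every ancestor column $j$ takes the value $\sigma_j$;
- the columns of $T_v$ contribute $\sigma_i$ to every ancestor row $i$.

Let $w_1,\dots,w_t$ be the children of $v$. For $\sigma$ defined on $v$ and its ancestors, define $X_k(v,\sigma)$ in the same way with $T_{w_1}\cup\dots\cup T_{w_k}$ in place of $T_v$. The set $X_0(v,\sigma)$ is empty or the single point of $\mathbb Z^0$. For $k\geq1$, the set $X_k(v,\sigma)$ is a union of at most $M^d$ products $X_{k-1}(v,\sigma')\times X(w_k,\sigma'')$, one for each way of splitting the row residues.

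If $v$ is a row, then $X(v,\sigma)$ is the set $X_t(v,\cdot)$ for the extension $\sigma_v\equiv b_v-\sum_ja_{vj}\sigma_j$, where $j$ runs over the ancestor columns. If $v$ is a column, then $X(v,\sigma)$ is the union over all residues $\rho$ of
$$\{x_v\in[l_v,u_v]\cap\mathbb Z\mid x_v\equiv\rho\}\times X_t(v,\sigma^\rho).$$
Here $\sigma^\rho$ assigns $\rho$ to $v$ and subtracts $a_{iv}\rho$ from the residue of each ancestor row $i$. Finally, $\tilde X$ is the product over the roots. In total we use $O(M^{2d}(n+m))$ binary unions and products.

Introduce a weight $z_X\ge0$ for each set $X$ in this construction. A union splits its weight into two nonnegative amounts and passes one to each operand. A product passes its full weight to both factors. The weight of $\tilde X$ is $1$, every other weight equals the total received, and empty initial sets have weight $0$. For each nonempty progression $X$ in coordinate $j$, add a variable $y_X$ with
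$$z_X\min X\le y_X\le z_X\max X,$$
and let $x_j$ be the sum of these variables.

Every point of $\tilde X$ gives a solution of this system. Conversely, given a solution, descend from $\tilde X$ at random. Follow both factors of a product, and choose an operand of a union in proportion to the amounts passed. The expected number of visits to $X$ is $z_X$. Hence the descent meets no empty set, and it reaches exactly one progression in each coordinate. There we choose a random endpoint with mean $y_X/z_X$. The result is a random point of $\tilde X$ with mean $x$.

So the system projects onto $\operatorname{conv}\tilde X$. Adding $Ax=b$ gives $Q_M$. ∎

### 2.1 About Small Subsystems

The next lemma follows the route of [Lig26, JOW26, KLL26] through midpoint convexity. We need a modulus that is polynomial in the dimension and in $\kappa(A)$.

**Lemma 3.** *If $A$ has at most $N$ rows and at most $N$ nonzero columns, then $2N(N+1)\kappa(A)$ is exact for $A$.*

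*Proof.* Zero columns contribute the same box factor to $P_I$ and $Q_M$, so we delete them. Put $\kappa=\kappa(A)$, $M_0=(N+1)\kappa$ and $\bar A=(A\ \ I)$.

**Claim.** If $z$ and $p$ are integral and $\bar Az=2M_0p$, then there is an integral $z'\sqsubseteq z$ with $\bar Az'=M_0p$.

After negating columns we may assume $z\ge0$. The point $z/(2M_0)$ lies in $\{y\ge0\mid\bar Ay=p\}$, a pointed polyhedron of dimension at most $N$. It therefore dominates a convex combination $\sum_{i=0}^N\theta_iy_i$ of vertices, and each $\kappa y_i$ is integral. Since $\sum_i\lfloor2(N+1)\theta_i\rfloor\ge N+1$, there are integers $0\le n_i\le2(N+1)\theta_i$ with sum $N+1$. The vector $z'=\sum_in_i\kappa y_i$ proves the claim.

Fix $c\in\mathbb R^n$, and let $\alpha$ exceed the variation of $c^Tx$ on the box. For $r\in\mathbb Z^m$ define the finite value
$$F(r)=\min\{c^Tx+\alpha\|s\|_1\mid Ax+s=b+M_0r,\ l\le x\le u,\ x,s\text{ integral}\}.$$
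Let $y^-$ and $y^+$ be optimal pairs $(x,s)$ for $r-p$ and $r+p$. Apply the claim to $y^+-y^-$. Both $y^-+z'$ and $y^+-z'$ are feasible for $r$. The objective is separable convex, so their total cost is at most that of $y^-$ and $y^+$. Thus $2F(r)\le F(r-p)+F(r+p)$.

Let $\bar x\in Q_{2NM_0}$. Write $\bar x=\sum_i\theta_ix^i$ as a convex combination of integer points of the box with $Ax^i=b+2NM_0r^i$ and $r^i\in\mathbb Z^m$. Then $\sum_i\theta_ir^i=0$, and the Midpoint Lemma gives
$$F(0)\le\sum_i\theta_iF(2Nr^i)\le c^T\bar x.$$
By the choice of $\alpha$, a minimizer for $F(0)$ has $s=0$. So for every $c$ some feasible integer point has cost at most $c^T\bar x$. Hence $\bar x\in P_I$. ∎

### 2.2 Proof of Lemma 1

We view a point of an integer hull as the mean of a random feasible point. The Graver bound confines this random point to a small window, and Helly's theorem then applies to its distribution on $C$. The first step is essentially [Lig26, Lemma 11].

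*Proof.* Let $W_j$ be the set of integers in $[l_j,u_j]$ at distance at most $g$ from $\bar x_j$, and let $W=\prod_jW_j$. For a set $S'$ of rows, a *witness* is a probability distribution on $W$ with mean $\bar x$ whose support satisfies the equations in $S'$.

**Claim 1.** $S'$ has a witness if and only if $\bar x\in P_I(S')$.

One direction is clear. For the other, choose among all distributions with mean $\bar x$ on the integer points of $P_I(S')$ one that minimizes the expectation of $\|x\|_2^2$. Suppose that two points $x,x'$ of its support satisfy $|x_j'-x_j|>g$. A conformal decomposition of $x'-x$ contains a Graver element $y$ of the rows $S'$ with $y_j\ne0$. Both $x+y$ and $x'-y$ lie in $P_I(S')$, and
$$\|x+y\|_2^2+\|x'-y\|_2^2-\|x\|_2^2-\|x'\|_2^2=-2y^T(x'-x-y)<0.$$
Moving equal small masses from $x,x'$ to these two points keeps the mean and contradicts minimality. So the support has $\ell_\infty$-diameter at most $g$, and therefore lies in $W$.

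Let $S_1,\dots,S_t$ be the parts of $S$. Let $K_i$ be the set of marginal distributions of $x_C$ under the witnesses of $S_i$. This set is convex.

**Claim 2.** For nonempty $I\subseteq\{1,\dots,t\}$, the set $\bigcup_{i\in I}S_i$ has a witness if and only if $\bigcap_{i\in I}K_i\ne\emptyset$.

A witness of the union is a witness of each part. Conversely, take witnesses of the parts with a common marginal. Distribute the columns outside $C$ among the parts in $I$ so that each part receives all such columns that it uses. Sample $x_C$ from the common marginal. Then sample the columns of each part from its witness, conditioned on $x_C$. All equations of the union hold, and every coordinate has the correct mean.

The sets $K_i$ lie in a simplex of dimension at most $(2g+1)^{|C|}-1$. By the two claims, their intersection is empty. By Helly's theorem, at most $(2g+1)^{|C|}$ of them already have empty intersection. The union $S'$ of the corresponding parts satisfies $\bar x\notin P_I(S')$. As $S$ is critical, $S'=S$. ∎

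## 3 Lower Bounds for the Size of Formulations

We first show that the number of exponentials in Theorem 2 cannot be reduced. Encoding data in residues modulo many primes, and multiplying by chains of doublings, follows [Kle19, JKL20, CKL+23, HKK+24].

**Theorem 3.** *For every $N\ge2$ there is a two-stage IP with one first-stage variable, $\Delta=2$, block size $O(\log N)$, primal treedepth at most $\log_2\log_2N+O(1)$ and $N^{O(1)}$ variables, for which every extended formulation of $P_I$ has size at least $1.5^N$.*

So a size bound of the form $f\cdot n^{O(1)}$ needs $f\ge2^{2^{\Omega(k)}}$ for block size $k$, and $f\ge2^{2^{2^{d-O(1)}}}$ for primal treedepth $d$.

*Proof.* Let $p_1,\dots,p_N$ be the first $N$ primes, and let $x$ be the first-stage variable. For $i\le j$, the scenario $(i,j)$ has its own variables and the equations
$$x=p_iy+z,\qquad x=p_jy'+z',\qquad z+z'=2w_{ij}+w'.$$
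The variables $z,z',w_{ij},w'$ are binary. All others range from $0$ to $\prod_ip_i$.

These equations say that each residue $\xi_i=x\bmod p_i$ is $0$ or $1$, and that $w_{ij}=\xi_i\xi_j$. By the Chinese remainder theorem, every $\xi\in\{0,1\}^N$ occurs. Thus $P_I$ projects onto the correlation polytope $\operatorname{conv}\{\xi\xi^T\mid\xi\in\{0,1\}^N\}$, whose extended formulations have size at least $1.5^N$ [KW15].

Replace $p_iy$ by the last variable of a chain $t_0=y$, $t_a=2t_{a-1}+\varepsilon_ay$, where the $\varepsilon_a$ are the binary digits of $p_i$ after the leading one. Do the same for $p_jy'$. The chains have length $O(\log N)$. Deleting $x$ and the six original variables of a scenario leaves two paths in its primal graph. A path on $\ell$ vertices has treedepth $\lceil\log_2(\ell+1)\rceil$, which gives the stated parameters. ∎

Next we show that the formulations do not extend to 4-block IPs.

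**Theorem 4.** *Fix $s\ge2$. For all $N\ge2$ there is a 4-block IP with $N$ blocks, block size $2s$ and $\Delta=1$, for which every extended formulation of $P_I$ has size $\Omega\big((N^s/\log N)^{1/3}\big)$.*

*Proof.* Take global variables $x_0,\dots,x_{s-1}$, and variables $y_{ij},y'_{ij}$ for $0\le j<s$ in each block $i=1,\dots,N$. For a positive integer $\beta$, let all variables range from $0$ to $N^s\beta$, and impose
$$y_{ij}+y'_{ij}=x_j,\qquad \sum_i(y_{ij}+y'_{ij})=x_{j+1}\quad(j\le s-2),\qquad \sum_{i,j}y_{ij}=\beta.$$
Then $x_j=N^jx_0$.

Write an integer $1\le q<N^s$ in base $N$ as $q=\sum_jq_jN^j$. Consider the face of $P_I$ on which $y'_{ij}=0$ for $i\le q_j$ and $y_{ij}=0$ for $i>q_j$. On this face the last equation reads $qx_0=\beta$. So the face is nonempty if and only if $q$ divides $\beta$.

There are $\pi=\Omega(N^s/\log N)$ primes below $N^s$. Letting $\beta$ run through the products of their subsets gives $2^\pi$ different patterns of nonempty faces. Suppose that all these polytopes have extended formulations of size at most $t$. We count the possible patterns.

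After passing to slack variables, each polytope is an affine image of a polyhedron $\{z\in\mathbb R^t_{\ge0}\mid Ez=e\}$ with $E\in\mathbb R^{t\times t}$ and $e\in\mathbb R^t$. The preimage of each of the $2sN$ faces $y_{ij}=0$ and $y'_{ij}=0$ is either empty or obtained by setting a subset of the coordinates of $z$ to zero. This gives at most $(2^t+1)^{2sN}$ choices.

Once these choices are fixed, the pattern depends only on which sets of columns of $E$ contain $e$ in their cone. By Carathéodory's theorem and Cramer's rule, this is determined by the signs of the minors of $(E\ \ e)$. These are at most $2^{2t+1}$ polynomials of degree at most $t$ in $t(t+1)$ variables.

A family of $p$ polynomials of degree at most $D$ in $r$ variables, with $p\ge r\ge2$, has at most $(50Dp/r)^r$ sign patterns [Mat02, Section 6.2]. In our case this is $2^{O(t^3)}$. Hence $\pi=O(t^3+sNt)$, and the bound on $t$ follows. ∎

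The number $\beta$ may have about $N^s$ bits. Theorem 4 therefore excludes a bound $f(k,\Delta)\,n^{O(1)}$ that holds for all right-hand sides, as the bounds in Theorems 1 and 2 do. It does not exclude a bound polynomial in the encoding length.

Finally, bounded treewidth and bounded fractionality do not give a bounded exact modulus. Let $N>M$. Take $x\in\{0,\dots,M\}$ and binary variables $y_i,z_i$ for $i=1,\dots,N$, subject to
$$y_i\le x,\qquad y_i\le z_i,\qquad z_i\le z_{i+1},\qquad z_i+y_{i+1}\le1.$$
Add slack variables with range $[0,M]$. The treewidth is bounded. The fractionality is at most $2$, by the classical half-integrality of systems with two $\pm1$ entries per row. At most one $y_i$ can equal $1$, so $\sum_iy_i\le x$ is valid for $P_I$.

We define $N+1$ points that satisfy all equations modulo $M$. Write the first family of equations as $x-y_i-s_i=0$, and give all other slacks their true values.

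- Point $k\in\{1,\dots,N\}$ has $x=0$, $y=e_k$, $s=(M-1)e_k$, and $z_i=1$ exactly for $i\ge k$.
- The last point has $x=M$ and $y=z=s=0$.

Their average satisfies all equations and thus lies in $Q_M$. But it has $\sum_iy_i=N/(N+1)>M/(N+1)=x$.

## 4 General Block Structures

We now prove Theorem 1. We show that Lemma 1 reduces it to matrices of bounded dual treedepth, which we treat first.

### 4.1 Tree-Fold IPs

**Theorem 5.** *Let $A$ have dual treedepth at most $d$. Put*
$$K=\Delta(2\Delta+1)^{2^d},\qquad N=(2K+1)^d,\qquad \Lambda=\operatorname{lcm}(1,\dots,K),\qquad q=N\Lambda.$$
*Then $M=q^d$ is exact for $A$.*

*Proof.* Take a forest on the rows, and assign each nonzero column to the deepest row that uses it. Both $P_I$ and $Q_M$ are products over the trees and the zero columns. So we may assume that there is one tree and no zero column.

Let $J_v$ be the set of columns assigned within $T_v$. The rows of $T_v$ use only these columns. Write $a_i$ for row $i$. For $x\in\mathbb Z^{J_v}$, let $\pi_v(x)$ be the vector of its contributions to the proper ancestors of $v$. Among the integer vectors on $J_v$ that respect the bounds, let $X_v$ be those that satisfy the rows of $T_v$, and $\tilde X_v$ those that satisfy them modulo $M$.

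**Claim.** Let $v$ have $k$ proper ancestors, and put $e=q^k$. Let $\Phi(x)=c^Tx+\psi(\pi_v(x)\bmod e)$, with $c$ a real vector and $\psi$ any real function. If $\Phi\ge0$ on $X_v$, then there are real numbers $\lambda_i$ such that
$$\Phi(x)\ge\sum_{i\in T_v}\lambda_i(a_ix-b_i)\qquad\text{for all }x\in\tilde X_v.$$

At the root, the claim shows that every inequality valid for $P_I$ is valid for $Q_M$. This proves the theorem, including the case $P_I=\emptyset$. We prove the claim by induction from the leaves.

*The multiplier of $v$.* Let $Y$ be defined like $X_v$, but without row $v$. For $t\in\mathbb Z$ put
$$F(t)=\min\{\Phi(y)\mid y\in Y,\ a_vy=b_v+eqt\}\in\mathbb R\cup\{\infty\}.$$
Let $y,y'$ attain finite values $F(t),F(t')$ with $t'\ge t+2$. Write $y'-y$ as a conformal sum of Graver elements $z$ of the matrix that defines $Y$. The *type* $(a_vz,\pi_v(z))$ of a summand has entries in $[-K,K]$, so there are at most $N$ types.

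For each type with $a_vz=p>0$, form as many disjoint packs of $e\Lambda/p$ summands as possible. A pack contributes $e\Lambda$ to row $v$, and its image under $\pi_v$ is divisible by $e$. The unpacked summands together contribute less than $Ne\Lambda=eq$ to row $v$. Since $a_v(y'-y)\ge2eq$, there are at least $N$ packs.

Let $z^*$ be the sum of $N$ packs. Then $a_vz^*=eq$, both $y+z^*$ and $y'-z^*$ lie in $Y$, and their total $\Phi$-value equals that of $y$ and $y'$. Hence
$$F(t+1)+F(t'-1)\le F(t)+F(t').$$
So the set where $F$ is finite is a bounded interval of integers, and $F$ is convex there.

Since $F(0)\ge0$, some linear function lies below $F$. If $F(0)$ is finite, use a subgradient at $0$. Otherwise the interval is empty or lies on one side of $0$, and a sufficiently steep function works. We obtain $\lambda_v$ such that
$$\Phi'(y):=\Phi(y)-\lambda_v(a_vy-b_v)\ge0\quad\text{for all }y\in Y\text{ with }a_vy\equiv b_v \ (\mathrm{mod}\ eq).\tag{3}$$

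*The multipliers below $v$.* For a child $w$ of $v$, let $c_w$ be the restriction to $J_w$ of the linear part of $\Phi'$. Define
$$\mu_w(\rho)=\min\{c_w^Tx\mid x\in X_w,\ \pi_w(x)\equiv\rho \ (\mathrm{mod}\ eq)\}.$$
If the set is empty, let $\mu_w(\rho)$ be a large constant $H$. The function $c_w^Tx-\mu_w(\pi_w(x))$ is nonnegative on $X_w$, so induction provides multipliers for the rows of $T_w$.

Let $x\in\tilde X_v$, with restrictions $x^w\in\tilde X_w$. Then
$$\Phi(x)-\sum_{i\in T_v}\lambda_i(a_ix-b_i)\ \ge\ \Phi'(x)-\sum_wc_w^Tx^w+\sum_w\mu_w(\pi_w(x^w)).$$
If one of the sets defining these minima is empty, the right side is nonnegative for large $H$. This holds for all $x$ at once, since the terms other than $H$ take finitely many values that do not depend on $H$.

Otherwise, replace each $x^w$ by the corresponding minimizer. This gives $y\in Y$ with the same contributions as $x$, modulo $eq$, to $v$ and its ancestors. The right side equals $\Phi'(y)$. As $eq$ divides $M$, it is nonnegative by (3). ∎

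### 4.2 Proof of Theorem 1

From now on, adjacency refers to the incidence graph, and $\kappa(A)\le\kappa$. Bounded fractionality limits the number of blocks that can connect a row to a column.

**Lemma 4.** *Let $i$ be a row and $j$ a column. Let $U_1,\dots,U_t$ be pairwise disjoint and pairwise nonadjacent connected vertex sets that avoid $i$ and $j$, each adjacent to both $i$ and $j$. Then $t\le4\kappa^2$.*

*Proof.* In each set $U$ take a shortest path $r_1,c_1,\dots,r_k,c_k$ from a neighbor of $j$ to a neighbor of $i$. Only $r_1$ is adjacent to $j$, and only $c_k$ is adjacent to $i$. The submatrix $B_U$ on this path is lower bidiagonal, with no zeros on either diagonal. Hence
$$\gamma_U=-a_{ic_k}\,(B_U^{-1})_{k1}\,a_{r_1j}$$
is nonzero, and $|\gamma_U|\ge1/\kappa$.

If $t>4\kappa^2$, then more than $2\kappa^2$ of these numbers have the same sign. Let $B$ be the square submatrix on the corresponding paths together with $i$ and $j$. The Schur complement of the blocks $B_U$ in $B$ is $\sigma=a_{ij}+\sum_U\gamma_U$, and $|\sigma|>2\kappa-|a_{ij}|\ge\kappa$. So $B$ is nonsingular, and its inverse has the nonzero entry $1/\sigma$ of absolute value less than $1/\kappa$. This is a contradiction. ∎

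With this restriction, Klein's argument for multi-stage matrices extends to incidence treedepth.

**Lemma 5.** *If $A$ has incidence treedepth at most $d$, then its Graver elements have $\ell_\infty$-norm at most a computable number $g(d,\kappa)$.*

*Proof.* Choose a forest with connected subtrees. We bound the norm
$$\|y\|=\max\Big\{\|y\|_\infty,\ \max_i\sum_j|a_{ij}y_j|\Big\},$$
where $i$ runs over all rows of $A$ and vectors are padded with zeros.

For a node $v$, let $C$ be the set of columns among $v$ and its ancestors. Let $A_v$ be the submatrix on the rows of $T_v$ and the columns of $T_v\cup C$. Let $A_v'$ be $A_v$ with row $v$ removed if $v$ is a row, and $A_v$ itself otherwise. We bound the Graver elements of $A_v$ by induction from the leaves.

If $v$ is a leaf, the Graver elements of $A'_v$ are signed unit vectors, of norm at most $\kappa$. Otherwise, suppose that the Graver elements of $A_w$ have norm at most $F$ for all children $w$. Let $y$ be a Graver element of $A_v'$. If $y_C=0$, then $y$ is a Graver element of a single $A_w$.

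If $y_C\ne0$, decompose the restriction of $y$ to the columns of each $A_w$ conformally into Graver elements. The nonzero $C$-parts of the summands lie in one orthant, and for each $w$ they sum to $y_C$. Klein's Lemma selects at most $L=L(d,F)$ summands for each $w$, with equal nonzero sums on $C$. They combine to a nonzero kernel vector $\sqsubseteq y$, which must be $y$. So each restriction has norm at most $LF$.

By minimality, $y$ vanishes on every $T_w$ that is not adjacent to $C$. A row adjacent to two of the subtrees $T_w$ is $v$ or an ancestor of $v$. By Lemma 4, it is adjacent to at most $4\kappa^2d$ subtrees that are also adjacent to $C$. Therefore $\|y\|\le(4\kappa^2d+1)LF$.

In all cases we have a bound $F'$ for $A'_v$. If $v$ is a row, write a Graver element of $A_v$ as a conformal sum of Graver elements of $A'_v$. Their contributions to row $v$ form a minimal zero-sum sequence of integers in $[-F',F']$. It can be ordered so that all partial sums stay in this interval. The partial sums are distinct, so there are at most $2F'+1$ terms. This gives the bound $(2F'+1)F'$ for $A_v$.

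Finally, every Graver element of $A$ is a Graver element of $A_v$ for some root $v$. ∎

*Proof of Theorem 1.* Submatrices inherit both hypotheses, so Lemma 1 applies with $g=g(d,\kappa)$. Put
$$\beta=4\kappa^2d^2+(2g+1)^d,\qquad D=\beta^d+d.$$
Let $M=M(d,\kappa)$ be the modulus of Theorem 5 for dual treedepth $dD$ and $\Delta=\kappa$.

Suppose that $\bar x\in Q_M\setminus P_I$. Let $S$ be critical for $\bar x$, and let $A_S$ be the submatrix on these rows. Choose a forest of depth at most $d$ with connected subtrees for its incidence graph.

Fix a node $v$. Let $C$ and $R$ be the columns and the rows among $v$ and its ancestors. We count the children $w$ for which $T_w$ is adjacent to $C$. Each such $T_w$ contains a row. By Lemma 4, at most $4\kappa^2d^2$ of these subtrees are also adjacent to $R$. For each of the others, take the rows of $T_w$ as a part, and put all remaining rows of $S$ into one further part. These parts share only columns of $C$, so Lemma 1 bounds their number by $(2g+1)^d$. Altogether there are at most $\beta$ such children.

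Now fix a column $j$. Every neighbor of $j$ in $T_j$ is reached by descending through nodes $w$ with $T_w$ adjacent to $j$. At each step there are at most $\beta$ choices. Counting also the ancestors of $j$, we see that column $j$ has at most $D$ nonzero entries in $A_S$.

It follows that $A_S$ has dual treedepth at most $dD$. Indeed, in each tree delete the root if it is a row. If it is a column, delete its at most $D$ rows and discard the resulting zero column. The rest has incidence treedepth at most $d-1$, and we repeat.

By Theorem 5, $M$ is exact for $A_S$. Hence $\bar x\in Q_M\subseteq P_I(S)$, a contradiction. This proves part 1, and Lemma 2 gives part 2.

For the converse, let $M$ be exact for $(A\ \ I)$, and let $B$ be a nonsingular square submatrix of $A$. Complete its columns by slack columns to a nonsingular $m\times m$ matrix $\bar B$ whose inverse contains $B^{-1}$. Fix all other variables to $0$, take wide bounds for the rest, and let $b=Me_i$.

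The only real solution is $\bar x=M\bar B^{-1}e_i$. It lies on the segment between the integer points $0$ and $|\det\bar B|\,\bar x$, which both satisfy the congruences. So $\bar x\in Q_M=P_I$, and $\bar x$ is integral. As $B$ and $i$ were arbitrary, $\kappa(A)$ divides $M$. ∎

#### Value Functions and Additional Columns

**Corollary 6.** *Let $A$ be as in Theorem 1.*

1. *For all bounds $l,u$ and every separable convex $\varphi:\mathbb R^n\to\mathbb R$, the function*
$$V(b)=\min\{\varphi(x)\mid Ax=b,\ l\le x\le u,\ x\in\mathbb Z^n\}\in\mathbb R\cup\{\infty\}$$
*extends to a convex function on each residue class of $\mathbb Z^m$ modulo $M(d+2,\kappa)$.*
2. *Let $A'$ have $p$ columns with arbitrary integer entries. Given $d$ and $\kappa$, an IP of the form (1) with matrix $(A'\ \ A)$ can be solved in time $f'(d,\kappa,p)$ times a polynomial in the encoding length, for a computable $f'$.*

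*Proof.* On the integer points of the box, $\varphi$ equals an affine function plus
$$\sum_j\ \sum_{l_j<t<u_j}\gamma_{jt}\max\{x_j-t,0\},\qquad\gamma_{jt}\ge0.$$
Add the equations $x_j-y_{jt}+z_{jt}=t$ with $0\le y_{jt},z_{jt}\le u_j-l_j$, and replace each maximum by $y_{jt}$. This gives an IP with a linear objective and the same value function $V$. Its matrix arises by appending unit rows and then signed unit columns. So it has the same fractionality and incidence treedepth at most $d+2$.

Let $b=\sum_i\theta_ib^i$ be a convex combination within one residue class, with all $V(b^i)$ finite. The same combination of optimal solutions lies in $Q_M=P_I$ for the enlarged IP with right-hand side $b$. Hence $V(b)\le\sum_i\theta_iV(b^i)$. So $V$ agrees on the class with its lower convex envelope, which proves part 1.

For part 2, let $M=M(d,\kappa)$ and enumerate the residues $\rho$ of the $p$ additional variables $x'$. For $x'=\rho+Mz$, the residue of $b-A'x'$ is fixed. The formulation of Lemma 2 depends on the right-hand side only through this residue and the final equations $Ax=b-A'x'$. We obtain a mixed-integer program whose only integer variables are the $p$ entries of $z$, and we solve it with Lenstra's algorithm [Len83]. For the best $x'$, lexicographic linear optimization gives an optimal vertex $x$ of the corresponding integer hull. ∎
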